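\documentclass{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{{\rm d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
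\DeclareMathOperator{\supp}{supp}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1.}\ }{\hfill$\Box$\par\medskip}

\title[Stochastic Maxwell equation in a generic uniaxial medium]{Exact controllability of the stochastic Maxwell equation in a generic uniaxial medium from an arbitrarily small part of the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the three-dimensional stochastic Maxwell equations in a smooth, bounded, connected cavity filled with a smooth uniaxial dielectric. Two controls act on the diffusion terms in the whole cavity, and one of them also enters the drift with a constant coefficient $\sigma\ne0$. For a generic field of optic axes, we prove exact controllability in large time with a boundary control supported in any prescribed nonempty open part of the wall. No geometric control condition is needed, however small $\sigma$ and the birefringence are. If either of them is zero, the statement is false. The reason is that the noise in the adjoint system turns ordinary waves into extraordinary waves and back, so that energy cannot remain on a trapped ray. The proof rests on a transport identity with jumps for defect measures, which holds up to the perfectly conducting wall and across the optic axis.
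\end{abstract}

\maketitle

\section{Introduction}

Steering the electromagnetic field in a cavity by a current on its wall is a classical problem of control theory. For the deterministic Maxwell equations it was treated with multipliers by Lagnese \cite{La}, with microlocal analysis by Phung \cite{Ph}, and in a class of anisotropic media by Eller \cite{El}. Controllability in the energy space is obtained under hypotheses which bring every ray of geometrical optics to the controlled region. For the wave equation this is the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}, and it is essentially necessary \cite{BG,Ra}. A small antenna therefore cannot, in general, control a large cavity.

The stochastic theory has so far inherited this restriction. Exact controllability of stochastic wave equations \cite{LL1,LZ} and of stochastic symmetric hyperbolic systems \cite{LLWY} has been proved by Carleman estimates, with weights that force all rays to escape. The lifting method of L\"u and Wang \cite{LW} starts from a deterministic controllability result. The Maxwell equations were taken up by Sun, Wang and Yu \cite{SWY}, who work in vacuum, in a star-shaped domain, with a control on the whole boundary. They ask whether the boundary control can be localized. On the other hand, Liao and L\"u \cite{LL2} found that noise can restore unique continuation for wave equations. This suggests a stronger question: can noise make the geometric restriction disappear? We show that it can, because of double refraction, which has no counterpart for the scalar wave equation.

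Let $G\subset\R^3$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer unit normal $\nu$. Let $\Gamma_0$ be a nonempty open subset of $\Gamma$, and put $Q=G\times(0,T)$. The medium has permeability $1$, and its permittivity $\varepsilon$ is given by
\begin{equation}\label{eps}
\varepsilon(x)^{-1}=c(x)^2\big(I+\kappa\, n(x)n(x)^{\top}\big).
\end{equation}
Here $c\in C^\infty(\overline G)$ is positive, the unit vector field $n\in C^\infty(\overline G;S^2)$ is the optic axis, and the constant $\kappa>-1$ measures the birefringence. This is the usual optical model of a nematic liquid crystal. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$. For a Hilbert space $X$ we use the spaces $L^2_{\mathcal F_T}(\Omega;X)$, $L^2_{\mathbb F}(0,T;X)$ and $C_{\mathbb F}([0,T];L^2(\Omega;X))$ of \cite[Section 2.6]{LZ}. Given $\sigma\in\R$, we study the system
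\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\varepsilon\,\dd{\bf E}-\curl{\bf H}\,\dd t=\sigma g\,\dd t+\varepsilon f\,\dd W(t)&\mbox{in }Q,\\[1mm]
\dd{\bf H}+\curl{\bf E}\,\dd t=g\,\dd W(t)&\mbox{in }Q,\\[1mm]
\dv(\varepsilon{\bf E})=\dv{\bf H}=0&\mbox{in }Q,\\[1mm]
{\bf E}\times\nu=1_{\Gamma_0}u&\mbox{on }\Gamma\times(0,T),\\[1mm]
{\bf E}(0)={\bf E}_0,\quad{\bf H}(0)={\bf H}_0&\mbox{in }G,
\end{array}
\right.
\end{equation}
with controls $(f,g,u)$. For $c=1$, $\kappa=\sigma=0$ and $\Gamma_0=\Gamma$ it is the system of \cite{SWY}. The term $\sigma g\,\dd t$ expresses that an action on the diffusion has a side effect on the drift. Such terms belong to the standard models \cite{LLWY,LL1,LZ}, where they are treated as perturbations. Here this term drives the result.

The mechanism is the following. By duality, $\sigma$ becomes the intensity of a multiplicative noise in the adjoint system. White noise contains all time frequencies, so it can change the frequency of a wave while keeping its wave vector. In a uniaxial medium it thereby exchanges ordinary and extraordinary waves, which travel along different rays. For a generic optic axis, the paths made of arcs of the two families lead from any point of phase space to any other.

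Two difficulties stand in the way of a proof. First, the two characteristic sheets touch along the optic axis, so the multiplicities are not constant. Second, energy might creep along the wall, where the tangential magnetic field has no a priori $L^2$ trace. We handle both with one identity, whose test operators are differential operators composed with negative powers of the Maxwell operator. No theory of generalized rays is needed.

Our contributions are as follows.
\begin{itemize}
\item Let $\sigma\kappa\ne0$, and let $n$ satisfy an explicit nondegeneracy condition. We prove that \eqref{sys} is exactly controllable in large time for every $\Gamma_0$ (Theorem \ref{main}). We also prove that the Maxwell equations with the corresponding multiplicative noise are observable from every nonempty open subset of $G$ (Theorem \ref{obs}). The shape of $G$ and the speed $c$ are arbitrary.
\item We show that the condition on $n$, which does not involve $\Gamma_0$, $\sigma$ or $\kappa$, is generic in the sense of both category and measure (Theorem \ref{generic}).
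\item We give cavities in which controllability fails at every time as soon as $\sigma=0$ or $\kappa=0$ (Theorem \ref{neg}). Hence neither the noise coupling nor the birefringence is enough by itself.
\end{itemize}
We know of no earlier exact controllability theorem for a hyperbolic system in which noise removes the geometric control condition.

Several ideas are borrowed. Defect measures are due to G\'erard \cite{Ge} and Tartar \cite{Ta}, and their use for observability to Lebeau \cite{Le}. The compactness--uniqueness step follows \cite{BLR}. Transport equations with conversion between modes are familiar for waves in random media \cite{RPK}. The sources of the other tools are indicated where they are used.

Section 2 states the main results. Section 3 establishes the transport identity, and Section 4 derives the observability estimate from it. Section 5 contains the proof of controllability and the negative result. Genericity is proved in Section 6.

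\section{Problem formulation}

We work with complex fields; for real data one takes real parts of the controls. Put $M={\rm diag}(\varepsilon,I)$, and let $\LL=L^2(G;\C^6)$ carry the inner product $\la U,V\ra=\int_GMU\cdot\overline V\,\dd x$, with norm $|\cdot|$. Set
\[
\cA(y,z)=(\varepsilon^{-1}\curl z,\,-\curl y).
\]
The realization $A$ of $\cA$ on $D(A)=H_0(\curl)\times H(\curl)$ is skew-adjoint and generates a unitary group $S(t)$. The state space is
\[
\cH={\rm Ran}\,A=(\ker A)^\perp=\varepsilon^{-1}\curl H(\curl)\times\curl H_0(\curl),
\]
and $P$ is the orthogonal projection onto $\cH$. Its elements satisfy $\dv(\varepsilon y)=\dv z=0$ in $G$ and $z\cdot\nu=0$ on $\Gamma$. These relations characterize $\cH$ if $G$ is simply connected and $\Gamma$ is connected.

We use the following classical facts \cite{We1,We2}. The range of $A$ is closed, $A^{-1}$ is compact on $\cH$, and $A^{-l}:\cH\to H^l(G)$ is bounded for all $l\ge1$. Moreover, every $V=(y,z)\in H^l(G)$ satisfies
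\begin{equation}\label{divcurl}
|V|_{H^l}\le C\Big(\big|(\cA V,\dv\varepsilon y,\dv z)\big|_{H^{l-1}(G)}+\big|(y\times\nu,z\cdot\nu)\big|_{H^{l-1/2}(\Gamma)}+|V|\Big).
\end{equation}
We also use unique continuation \cite{EY}: if $\varepsilon$ is smooth, $\tau\in\R\setminus\{0\}$ and $\cA w=i\tau w$ in a connected open set, and $w$ vanishes in a nonempty open subset, then $w=0$.

Write $U=({\bf E},{\bf H})$ and $v=(f,g)$, and set
\[
Lv=(\sigma\varepsilon^{-1}g,0),\qquad\Theta(y,z)=(0,y),\qquad D=-\sigma P\Theta .
\]
Then $L$ and $D$ are bounded operators on $\cH$, and $D=-L^*$. Let $L^2_{\tan}(\Gamma_0)$ be the space of square integrable tangential fields on $\Gamma_0$.

\begin{definition}
Let $U_0\in\cH$, $v\in L^2_{\mathbb F}(0,T;\cH)$ and $u\in L^2_{\mathbb F}(0,T;L^2_{\tan}(\Gamma_0))$. A finite energy solution of \eqref{sys} is a process $U\in C_{\mathbb F}([0,T];L^2(\Omega;\LL))$ such that, for all $t$ and all $w=(y,z)\in D(A)\cap H^1(G)$, almost surely
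\begin{equation}\label{weak}
\la U(t)-U_0,w\ra=\int_0^t\Big(-\la U,Aw\ra+\la Lv,w\ra+\int_{\Gamma_0}u\cdot\overline z\,\dd\Gamma\Big)\dd s+\int_0^t\la v,w\ra\,\dd W(s).
\end{equation}
\end{definition}

Such a solution is unique, because the test fields form a core of $A$. Gradient test fields give the divergence conditions. An arbitrary $L^2$ boundary datum need not produce a solution of finite energy, so we make this part of the requirement on the control.

\begin{definition}
The system \eqref{sys} is exactly controllable at time $T$ if, for all $U_0\in\cH$ and $U_T\in L^2_{\mathcal F_T}(\Omega;\cH)$, there are $v\in L^2_{\mathbb F}(0,T;\cH)$ and $u\in L^2_{\mathbb F}(0,T;L^2_{\tan}(\Gamma_0))$ for which \eqref{sys} has a finite energy solution with $U(T)=U_T$.
\end{definition}

Geodesics in $G$ refer to the metric $c^{-2}\dd x^2$, and geodesics in $\Gamma$ to the metric it induces. Along a geodesic, $e$ denotes the Euclidean unit tangent. Arcs always have positive length.

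\begin{condition}\label{cond}
{\rm(i)} Let $\gamma_s$ be a smooth family of unit speed geodesic arcs in $G$ whose Jacobi field $J=\partial_s\gamma_s|_{s=0}$ is normal to $\gamma_0$ and not identically zero. Then the function
\[
t\longmapsto\partial_s\big(n(\gamma_s(t))\cdot e_s(t)\big)^2\big|_{s=0}
\]
is not identically zero.

{\rm(ii)} The product $(n\cdot e)(n\cdot\nu)$ does not vanish identically on any geodesic arc in $\Gamma$.
\end{condition}

Part (i) says that a ray cannot be displaced without changing, to first order, its angle with the optic axis. Our main result is the following.

\begin{theorem}\label{main}
Let $\sigma\ne0$ and $\kappa\ne0$, and assume Condition {\rm\ref{cond}}. For every nonempty open set $\Gamma_0\subset\Gamma$ there is $T_0>0$ such that \eqref{sys} is exactly controllable at every time $T\ge T_0$. The controls can be chosen linear in the data, with
\[
\E\int_0^T\big(|(f,g)|^2+|u|^2_{L^2(\Gamma_0)}\big)\dd t\le C\big(|U_0|^2+\E|U_T|^2\big).
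\]
\end{theorem}

\begin{theorem}\label{generic}
For given $G$ and $c$, the fields $n$ satisfying Condition {\rm\ref{cond}} form a dense $G_\delta$ subset of $C^\infty(\overline G;S^2)$. Moreover, let $n_0\in C^\infty(\overline G;S^2)$ be arbitrary. Then $(n_0+R)/|n_0+R|$ satisfies Condition {\rm\ref{cond}} for Lebesgue almost every polynomial map $R:\R^3\to\R^3$ of degree at most $9$ with $\max_{\overline G}|R|<1$.
\end{theorem}

\begin{remark}
Since $\sigma$ and $\kappa$ may be as small as we like, Theorem {\rm\ref{main}} applies to arbitrarily small smooth perturbations of the system of \cite{SWY}. It is false for that system itself, by Theorem {\rm\ref{neg}}. The proof is by contradiction and gives no value for $T_0$ or $C$. We do not claim that Condition {\rm\ref{cond}} is necessary.
\end{remark}

\begin{remark}
Although $g$ acts everywhere, $\sigma g$ is not a free drift control. Once $u$ and $U_T$ are given, uniqueness for backward equations leaves at most one choice of $(f,g)$ and of $U_0$. In particular $u$ cannot be dropped. The use of diffusion controls on the whole domain is common to all the results \cite{LLWY,LL1,LZ,SWY}.
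\end{remark}

The adjoint system is the Maxwell equation with multiplicative noise
\begin{equation}\label{adj0}
\left\{
\begin{array}{ll}
\varepsilon\,\dd y-\curl z\,\dd t=0,\qquad\dd z+\curl y\,\dd t=-\sigma y\,\dd W(t)&\mbox{in }Q,\\[1mm]
y\times\nu=0&\mbox{on }\Gamma\times(0,T),\\[1mm]
(y,z)(0)=\varphi_0\in\cH .
\end{array}
\right.
\end{equation}
The process $\varphi=P(y,z)$ has the same first component $y$, and it is the mild solution in $\cH$ of
\begin{equation}\label{adj}
\dd\varphi=A\varphi\,\dd t+D\varphi\,\dd W(t),\qquad\varphi(0)=\varphi_0 .
\end{equation}
By It\^o's formula, $|\varphi_0|^2\le\E|\varphi(t)|^2\le e^{\|D\|^2t}|\varphi_0|^2$.

\begin{theorem}\label{obs}
Let $\sigma\ne0$ and $\kappa\ne0$, and assume Condition {\rm\ref{cond}}. For every nonempty open set $G_0\subset G$ there are $T,C>0$ such that all solutions of \eqref{adj0} satisfy
\[
|\varphi_0|^2\le C\,\E\int_0^T\!\!\int_{G_0}|y|^2\,\dd x\,\dd t .
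\]
\end{theorem}

\section{A transport identity}

In this section $\kappa\neq0$, and Condition \ref{cond} is not used. We fix $\varrho\in C^\infty(\overline G)$ which is positive in $G$ and equals the distance to $\Gamma$ near $\Gamma$.

\subsection{Plane waves and statement of the identity}
We have $\cA=a(x,\partial_x)$, where
\[
a(x,\xi)(y,z)=\big(\varepsilon^{-1}(\xi\times z),\,-\xi\times y\big).
\]
In $\C^6$, norms, adjoints and orthogonality refer to the matrix $M(x)$. Then $a$ is self-adjoint. For $\xi\ne0$ its kernel is spanned by $(\xi,0)$ and $(0,\xi)$, and its other eigenvalues are $\pm\lambda_1$ and $\pm\lambda_2$, where
\[
\lambda_1=c|\xi|,\qquad\lambda_2=c\big(|\xi|^2+\kappa|n\times\xi|^2\big)^{1/2}.
\]
We describe a wave of wave vector $\xi$ and frequency $\tau$ by $p=\xi/\tau$. Accordingly we put
\[
\cC_j=\{(x,p)\in\overline G\times\R^3:\lambda_j(x,p)=1\},\qquad\cC=\cC_1\cup\cC_2,\qquad\Sigma=\cC_1\cap\cC_2 .
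\]
The sheet $\cC_1$ carries the ordinary waves and $\cC_2$ the extraordinary ones. The set $\Sigma$ consists of the points of $\cC$ with $p\parallel n$. The map
\[
(x,p)\mapsto(x,p^*),\qquad p^*=\frac{p}{\lambda_1(x,p)\lambda_2(x,p)},
\]
is a continuous involution of $\cC$ which exchanges the two sheets. Let
\[
\cX_j=\partial_x\lambda_j\cdot\partial_p-\partial_p\lambda_j\cdot\partial_x .
\]
The integral curves of $\cX_1$ project to the geodesics of $G$. Since $\lambda_2^2-\lambda_1^2=\kappa c^2|n\times p|^2$ vanishes to second order on $\Sigma$,
\begin{equation}\label{tangent}
\dd\lambda_1=\dd\lambda_2\quad\mbox{on }\Sigma .
\end{equation}
Hence setting $\cX=\cX_j$ on $\cC_j$ defines a continuous vector field along $\cC$.

We need two facts about the space $\mathcal E(x,p)=\ker(a(x,p)-1)$, where $(x,p)\in\cC_j$.

\smallskip
(F1) If $\partial$ is a first order derivative in $(x,p)$, the compression of $\partial a$ to $\mathcal E(x,p)$ is $(\partial\lambda_j)I$. Indeed, this compression is self-adjoint, and by first order perturbation theory its eigenvalues are the derivatives of those eigenvalues of $a$ which equal $1$ at $(x,p)$. On $\Sigma$ these derivatives agree, by \eqref{tangent}.

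\smallskip
(F2) Let $r=(y,z)\in\mathcal E(x,p)$ have norm one, and let $y_\perp$ be the Euclidean projection of $y$ onto $p^\perp$. Then
\[
(0,y_\perp)=r_++r_-,\qquad r_\pm\in\mathcal E(x,\pm p^*),\qquad|r_\pm|^2=\frac1{4|p|^2}.
\]
To see this, note that $z=-p\times y$ and $\varepsilon y=p\times z$. Thus $\varepsilon y\cdot\overline y=|z|^2=1/2$ and $|y_\perp|^2=1/(2|p|^2)$. On $\cC_1\setminus\Sigma$ we have $y\parallel p\times n$ and $z\parallel n_\perp$. On $\cC_2\setminus\Sigma$ we have $z\parallel p\times n$ and $y_\perp\parallel n_\perp$. On $\Sigma$ every vector of $p^\perp$ occurs as $z$. In all cases there is $y^*$ with $(y^*,y_\perp)\in\mathcal E(x,p^*)$, and we take $r_\pm=\frac12(\pm y^*,y_\perp)$.

\smallskip
For a function $q$ on $\cC$ we define the jump operator
\[
\cJ q(x,p)=\frac{\sigma^2}{4|p|^2}\big(q(x,p^*)+q(x,-p^*)\big).
\]
A function $q\in C^\infty(\overline G\times\R^3)$ is \emph{admissible} if, for $x\in\Gamma$, it depends only on $x$ and on the tangential part $p-(p\cdot\nu)\nu$ of $p$.

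Let $(x_0,p_0)\in\cC_1\setminus\Sigma$ with $x_0\in G$. We say that $K_0$ \emph{detects} $(x_0,p_0)$ if $K_0$ is a matrix of classical pseudodifferential operators of order zero, with kernel compactly supported in $G\times G$, whose principal symbol at each of the two points $(x_0,\pm p_0)$ is nonzero on the line $\mathcal E(x_0,p_0)$.

Now let $\varphi_k$ be solutions of \eqref{adj} on $[0,\infty)$ with $|\varphi_k(0)|=1$ and $\varphi_k(0)\rightharpoonup0$. Fix $\beta>\|D\|^2$ and a free ultrafilter on $\mathbb N$. For a bounded operator $K$ on $\LL$, take the limit along the ultrafilter to define
\[
\varpi_j(K)=\lim_k\,\E\int_0^\infty t^je^{-\beta t}\la K\varphi_k(t),\varphi_k(t)\ra\,\dd t,\qquad j=0,1 .
\]

\begin{theorem}\label{transport}
There are finite nonnegative measures $m_0,m_1$ on $\cC$ with the following properties.

{\rm(a)} $\varpi_j(b)=\int b\,\dd m_j$ for every scalar function $b\in C^\infty(\overline G)$. In particular $m_1\ne0$.

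{\rm(b)} If $K_0$ detects $(x_0,p_0)$ and $\varpi_1(K_0^*K_0)=0$, then $(x_0,p_0)\notin\supp m_1$.

{\rm(c)} For every admissible $q$,
\begin{equation}\label{id}
\int_\cC(\cX q+\cJ q)\,\dd m_1=\beta\int_\cC q\,\dd m_1-\int_\cC q\,\dd m_0 .
\end{equation}
\end{theorem}

\subsection{Absence of boundary layers}
We first show that a perfect conductor carries no surface wave. The argument is in the spirit of the integral formalism of Barnett and Lothe \cite{BL} for elastic crystals. We write $e_1,e_2,e_3$ for the standard basis of $\R^3$ and call a vector horizontal if its third component is zero.

\begin{lemma}\label{surface}
Let $\varepsilon$ be a constant matrix of the form \eqref{eps}, and let $\eta\in\R^3$ be horizontal. Suppose that $w=(y,z)\in H^1(0,\infty;\C^6)$ satisfies
\[
(\cA-i)\big(e^{i\eta\cdot x}w(x_3)\big)=0\quad\mbox{for }x_3>0,\qquad y(0)\times e_3=0 .
\]
Then $w=0$.
\end{lemma}

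\begin{pf}
Extend $w$ by zero, take the Fourier transform in $x_3$, and write $\xi=\eta+\zeta e_3$. The horizontal part of $y$ has no jump at $0$. Hence $\hat z=-\xi\times\hat y$ and
\[
N(\zeta)\hat y(\zeta)=h,\qquad N(\zeta)=|\xi|^2I-\xi\xi^\top-\varepsilon,
\]
where $h=-ie_3\times z(0)$ is a constant horizontal vector. The matrix $N$ is real and symmetric, and $\det N=-(\lambda_1^2-1)(\lambda_2^2-1)\det\varepsilon$ is a nonzero polynomial in $\zeta$. The field $y^\sharp(x_3)=\overline{y(-x_3)}$ is supported in $x_3\le0$, and its Fourier transform is $N^{-1}\overline h$. If $\overline h$ is a multiple of $h$, then $y^\sharp$ is a multiple of $y$, and so $w=0$.

Suppose instead that $h$ and $\overline h$ are independent. Then every real horizontal vector $h'$ is a linear combination of them. Therefore $N^{-1}h'$ is the Fourier transform of an $L^2$ field whose horizontal part lies in $H^1(\R)$ and vanishes at $0$. That is,
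\begin{equation}\label{BL}
N^{-1}h'\in L^2(\R),\qquad\int_\R h'\cdot N(\zeta)^{-1}h'\,\dd\zeta=0 .
\end{equation}

Assume first that $\lambda_j<1$ somewhere on the line $\eta+\R e_3$, for some $j$. Then the quadratic polynomial $\lambda_j^2-1$ has a simple real zero $\zeta_0$. We claim that $\ker N(\zeta_0)$ contains a real vector $b$ which is not parallel to $e_3$. This is clear if the kernel has dimension two. If it is spanned by $b$, then $\det N$ has a simple zero at $\zeta_0$, so $b\cdot N'(\zeta_0)b\ne0$. Since $e_3\cdot Ne_3$ does not depend on $\zeta$, the claim follows. Take for $h'$ the horizontal part of $b$. Then
\[
0<|h'|^2=N(\zeta)^{-1}h'\cdot N(\zeta)b\le C|\zeta-\zeta_0|\,|N(\zeta)^{-1}h'|
\]
near $\zeta_0$, which contradicts the first part of \eqref{BL}.

In the remaining case $\lambda_1,\lambda_2>1$ for almost all $\zeta$. Choose $h'\ne0$ with $h'\cdot\eta=0$. Diagonalizing $N$ relative to $\varepsilon$ gives $N^{-1}=\sum_{j=0}^2(\lambda_j^2-1)^{-1}b_jb_j^\top$, where $b_0,b_1,b_2$ is a real basis, $\lambda_0=0$ and $b_0\parallel\xi$. Since $h'\cdot\xi=0$, the integrand in \eqref{BL} is positive almost everywhere. This is again a contradiction.
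\end{pf}

We extend $\varepsilon$ to a smooth positive definite matrix on $\R^3$, constant near infinity, and we extend elements of $\LL$ by zero. A \emph{symbol} is a smooth $6\times6$ matrix $b(x,\xi)$ homogeneous of degree zero in $\xi$. For homogeneous $b$ of any degree, $\Op(b)$ denotes the standard quantization of $b$, cut off near $\xi=0$ and far from $\overline G$.

A \emph{quasimode} is a sequence $w_k\in D(A)\cap\cH$ such that
\[
|w_k|+|(A-i\tau_k)w_k|\le1\quad\mbox{for some real }\tau_k\mbox{ with }|\tau_k|\to\infty .
\]
Then $A^{-1}w_k\to0$, so $w_k\rightharpoonup0$.

\begin{lemma}\label{layer}
For every quasimode and every symbol $b$,
\[
|\Op(b)w_k|_{L^2(\R^3\setminus G)}\to0,\qquad\big\la\Op\big([a/|\xi|,b]\big)w_k,w_k\big\ra\to0 .
\]
\end{lemma}

\begin{pf}
By complex conjugation we may assume $\tau_k>0$. We drop the index $k$ and put $h=1/\tau$. By \eqref{divcurl}, $h\nabla w$ is bounded in $L^2(G)$.

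{\it Step 1.} Let $\cA_0$ be the operator $\cA$ for a constant medium, ranging over a compact family of matrices \eqref{eps}. We claim that for all $R,\delta>0$ there is $C$ such that
\begin{equation}\label{frozen}
\int_{0<x_3<R}|V|^2\,\dd x\le\delta|V|^2_{H^1(\R^3_+)}+C|(\cA_0-i)V|^2_{L^2(\R^3_+)}
\end{equation}
for all $V=(y,z)\in H^1(\R^3_+)$ with $y\times e_3=0$ on $x_3=0$. By Plancherel's theorem it suffices to prove this for each horizontal frequency $\eta$, uniformly in $\eta$. Suppose it fails with $C=1,2,\dots$, and normalize the left side to $1$. The first term on the right shows that the frequencies $\eta$ are bounded and that the profiles are bounded in $H^1(0,\infty)$. Along a subsequence the media and the frequencies converge, and the profiles converge weakly in $H^1(0,\infty)$ and strongly in $L^2(0,R)$. The limit is nonzero, which contradicts Lemma \ref{surface}.

{\it Step 2.} We show that
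\begin{equation}\label{nolayer}
\int_{\varrho<Rh}|w|^2\,\dd x\to0\quad\mbox{for every }R>0 .
\end{equation}
Take a partition $\sum\chi_l^2=1$ with bounded overlap, with supports of diameter $O(h^{1/2})$ and with $|\nabla\chi_l|\le Ch^{-1/2}$. Consider a support which meets the layer. After a rigid motion, $\Gamma$ is there a graph of slope $O(h^{1/2})$. Flatten it by a shear, and multiply the electric field by a smooth rotation $I+O(h^{1/2})$ which takes $\nu$ to $-e_3$. After dilation by $1/h$, the field $\chi_lw$ becomes a field $V$ to which \eqref{frozen} applies, with the medium frozen at a nearby point of $\Gamma$. In the original variables, $(\cA_0-i)V$ is bounded pointwise on $\supp\chi_l$ by
\[
C|(h\cA-i)w|+Ch^{1/2}\big(|w|+|h\nabla w|\big).
\]
Apply \eqref{frozen} with $2R$ in place of $R$ and sum over $l$. The upper limit of the integral in \eqref{nolayer} is then at most a fixed multiple of $\delta$. This proves \eqref{nolayer}.

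{\it Step 3.} Let $w'=\chi(\varrho/h)w$, where $\chi$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. By \eqref{nolayer}, we have in $L^2(\R^3)$
\begin{equation}\label{whole}
w'-w\to0,\qquad(h\cA-i)w'\to0,\qquad h\nabla w'=O(1).
\end{equation}
The last bound shows that the part of $w'$ with frequencies $|h\xi|\ge1/\delta$ is $O(\delta)$. Also $iMw'=hM\cA w'+o(1)$, and $M\cA$ has constant coefficients. Since $M$ commutes with smooth functions of $hD_x$ up to $o(1)$, the part of $w'$ with $|h\xi|\le\delta$ is $O(\delta)+o(1)$.

Consequently it suffices to prove the lemma with $\Op(b)$ replaced by the semiclassical operator with symbol $b(x,\xi)\psi(\xi)$, where $\psi\in C_c^\infty(\R^3\setminus0)$, and likewise for the commutator. The kernel of such an operator is $O(h^{-3}(1+|x-x'|/h)^{-4})$. By Schur's test, its value on $w$ has $L^2(\R^3\setminus G)$ norm at most $C|w|_{L^2(\varrho<Rh)}+C/R$. With \eqref{nolayer} this gives the first assertion.

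By \eqref{whole}, any matrix semiclassical measure $\varsigma$ of $w'$ satisfies $a\varsigma=\varsigma=\varsigma a$. Hence $\tr([a,b]\varsigma)=0$, which gives the second assertion.
\end{pf}

The next lemma carries this information over to the stochastic equation. The passage from quasimodes to time averages is that of \cite{BZ}.

\begin{lemma}\label{average}
{\rm(i)} If $K$ is a compact operator on $\cH$, then $\E|K\varphi_k(t)|^2\to0$ for every $t$.

{\rm(ii)} If $K$ is bounded on $\LL$ and $\la Kw_k,w_k\ra\to0$ for every quasimode, then $\varpi_0(K)=\varpi_1(K)=0$.
\end{lemma}

\begin{pf}
For bounded $K$, the It\^o isometry gives
\begin{equation}\label{isom}
\E\la K\varphi(t),\varphi(t)\ra=\la KS(t)\varphi_0,S(t)\varphi_0\ra+\E\int_0^t\la KS(t-s)D\varphi(s),S(t-s)D\varphi(s)\ra\,\dd s .
\end{equation}
Iterating this formula, we get
\[
\E|K\varphi(t)|^2=\sum_{l\ge0}\int_{0<t_1<\dots<t_l<t}|KS(t-t_l)D\cdots DS(t_1)\varphi_0|^2\,\dd t_1\cdots\dd t_l .
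\]
Assertion (i) follows by dominated convergence.

Let $K$ be as in (ii). For each $\delta>0$ there is $\tau_\delta$ such that
\[
|\la Kw,w\ra|\le\delta\big(|w|^2+|(A-i\tau)w|^2\big),\qquad w\in D(A)\cap\cH,\quad|\tau|\ge\tau_\delta,
\]
since otherwise we could construct a quasimode violating the hypothesis. For real $\chi\in C_c^\infty(\R)$ and $\phi\in\cH$, put $w_\tau=\int e^{-i\tau t}\chi(t)S(t)\phi\,\dd t$. Then $(A-i\tau)w_\tau$ is the same integral with $-\chi'$ in place of $\chi$. Plancherel's theorem yields
\[
\Big|\int\chi^2\la KS(t)\phi,S(t)\phi\ra\,\dd t\Big|\le\delta|\chi|^2_{H^1}|\phi|^2+\|K\|\int_{|\tau|<\tau_\delta}|w_\tau|^2\,\dd\tau .
\]
Each map $\phi\mapsto w_\tau$ is compact, so the left side tends to zero along every weakly null sequence $\phi$. As $\cH$ is complex, the operator $\int\theta(t)PS(-t)KS(t)\,\dd t$ is therefore compact on $\cH$ for $\theta=\chi^2$. By linearity and density it is compact for every $\theta\in L^1(\R)$.

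Now multiply \eqref{isom} by $t^je^{-\beta t}$ and integrate. The result is
\[
\la K^0\varphi_k(0),\varphi_k(0)\ra+\int_0^\infty\E\la K^sD\varphi_k(s),D\varphi_k(s)\ra\,\dd s,
\]
where the operators $K^s$ are compact and $\|K^s\|\le C(1+s)e^{-\beta s}$. This tends to zero by (i) and dominated convergence.
\end{pf}

\subsection{A symbol calculus up to the boundary}
The following is an elementary substitute for the calculus of Boutet de Monvel \cite{BM}. Let $\cG$ be the class of bounded operators $K$, from $\LL$ to any Hilbert space, such that
\[
|Kw|\le\sum_{l}|\Op(b_l)w|_{L^2(\R^3\setminus G)}+|K'w|,\qquad w\in\LL,
\]
for finitely many symbols $b_l$ and some compact operator $K'$. Put $T_b=1_G\Op(b)1_G$. We say that an operator $K$ on $\LL$ \emph{has symbol} $b$ if $K-T_b\in\cG$.

The identity
\[
\Op(b_1)1_G\Op(b_2)w=\Op(b_1b_2)w-\Op(b_1)1_{\R^3\setminus G}\Op(b_2)w+(\mbox{compact})\,w
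\]
shows that $\cG T_b\subset\cG$ and $T_{b_1}T_{b_2}-T_{b_1b_2}\in\cG$. Hence, if $K_1$ and $K_2$ have symbols $b_1$ and $b_2$, then $K_1K_2$ has symbol $b_1b_2$.

Let $\Pi(x,\xi)$ be the orthogonal projection onto the range of $a(x,\xi)$. Let $a^{-l}$ be the inverse of $a^l$ on this range, extended by zero on the kernel, with $a^0=\Pi$. These matrices are smooth for $\xi\ne0$, because $a$ has constant rank.

\begin{lemma}\label{symbol}
If $|\alpha|=l\ge0$, then $\partial^\alpha A^{-l}P$ has symbol $\xi^\alpha a^{-l}$.
\end{lemma}

\begin{pf}
Put $V_l=\Op((ia)^{-l})w$. We prove by induction that the map $w\mapsto V_l|_G-A^{-l}Pw$, with values in $H^l(G)$, belongs to $\cG$. We use the following observation. If $V$ is the image of $w$ under an operator of order $-l\le-1$, then the trace theorem in the exterior of $G$ shows that the map $w\mapsto V|_\Gamma\in H^{l-1/2}(\Gamma)$ belongs to $\cG$.

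For $l=0$, the form of $\ker a$ gives, in $G$ and up to compact terms,
\[
w=\cA V_1+(\nabla\phi_1,\nabla\phi_2),\qquad\cA V_1=V_0,
\]
where $\phi_1,\phi_2$ are images of $w$ under operators of order $-1$. Subtract from $V_1,\phi_1,\phi_2$ bounded $H^1$ liftings of their traces. This changes the two formulas by terms in $\cG$ and puts the three functions in $H^1_0(G)$. The first summand is then in ${\rm Ran}\,A$ and the second in $\ker A$. Thus $Pw=V_0$ modulo $\cG$.

For $l\ge1$ apply \eqref{divcurl} to $V_l-A^{-l}Pw$. Its image under $\cA$ is $V_{l-1}-A^{-(l-1)}Pw$ plus a term of order $-l$. Its two divergences are also of order $-l$, because the range of $a$ consists of vectors with $\xi\cdot\varepsilon y=\xi\cdot z=0$. Terms of order $-l$ are compact with values in $H^{l-1}(G)$. The boundary terms come from $V_l$ alone, and the last term of \eqref{divcurl} is compact. This completes the induction.
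\end{pf}

\begin{pf}[Proof of Theorem \ref{transport}]
{\it Step 1. The measures.} By Lemmas \ref{layer} and \ref{average}, $\varpi_j$ vanishes on the operators on $\LL$ which belong to $\cG$, and in particular on compact operators. The construction of \cite{Ge,Ta} applies, since $\varpi_j(T_{b^*b})\ge0$. It gives a nonnegative matrix measure $\mu_j$ on $\overline G\times S^2$ such that
\[
\varpi_j(K)=\int\tr(b\,\dd\mu_j)\quad\mbox{whenever $K$ has symbol $b$.}
\]
Since $P\varphi_k=\varphi_k$, Lemma \ref{symbol} gives $\Pi\mu_j=\mu_j$. The second assertion of Lemma \ref{layer}, with Lemma \ref{average}, gives $[a,\mu_j]=0$. Hence $\mu_j=\sum_{\tau\ne0}\Pi_\tau\mu_j\Pi_\tau$, where $\tau$ runs over the distinct nonzero eigenvalues of $a(x,\xi)$ and the $\Pi_\tau$ are the eigenprojections, which are Borel functions. The range of $\Pi_\tau$ is $\mathcal E(x,\xi/\tau)$. Define $m_j$ by
\[
\int_\cC q\,\dd m_j=\int\sum_{\tau\ne0}q(x,\xi/\tau)\tr(\Pi_\tau\,\dd\mu_j).
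\]
We obtain the following rule:
\begin{equation}\label{rule}
\mbox{if $K$ has symbol $b$ and }\Pi_\tau b\,\Pi_\tau=q(x,\xi/\tau)\Pi_\tau\mbox{ for all }\tau\ne0,\mbox{ then }\varpi_j(K)=\int q\,\dd m_j .
\end{equation}
This proves (a), since $\varpi_1(I)\ge\beta^{-2}$.

Near a point $(x_0,p_0)\in\cC_1\setminus\Sigma$, the measure $m_1$ comes from the simple eigenvalues $\pm\lambda_1$ at directions $\xi$ close to $\pm p_0/|p_0|$. If $k_0$ is the principal symbol of $K_0$, then $\Pi_\tau k_0^*k_0\Pi_\tau\ge C^{-1}\Pi_\tau$ there. This proves (b).

{\it Step 2. Test operators.} Extend $\nu$ to $\overline G$ as $-\nabla\varrho$. An admissible $q$ can be written as
\[
q(x,p)=q\big(x,p-(p\cdot\nu)\nu\big)+\varrho(x)q_1(x,p)
\]
with $q_1$ smooth. On the right side, approximate $q$ and $q_1$ by polynomials, in $C^1$ on compact sets. We see that it is enough to prove \eqref{id} for
\[
q=b(x)(Y_1\cdot p)\cdots(Y_l\cdot p)\qquad\mbox{and}\qquad q=\varrho(x)b(x)p^\alpha,\quad|\alpha|=l,
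\]
where $b$ is a smooth function, $l\ge0$, and the smooth vector fields $Y_i$ are tangent to $\Gamma$.

In the first case let $\cP=b\,\mathcal L_{Y_1}\cdots\mathcal L_{Y_l}$, where $\mathcal L_Y$ is the Lie derivative of $y$ and $z$ regarded as one-forms. In the second case let $\cP=\varrho b\,\partial^\alpha$. In both cases $\cP$ has scalar principal part $q(x,\partial_x)$. Moreover, $\cP$ preserves the boundary condition $y\times\nu=0$. In the first case this follows from $(\mathcal L_Yy)\cdot Y'=Y(y\cdot Y')-y\cdot[Y,Y']$, applied to tangent fields $Y'$.

Put $K=\cP A^{-l}P$. It is bounded, and it maps $D(A)\cap\cH$ into $D(A)$. Hence, for $w\in D(A)\cap\cH$,
\[
\la KAw,w\ra+\la Kw,Aw\ra=\la K_1w,w\ra,\qquad K_1=[\cP,\cA]A^{-l}P .
\]
The operator $K_1$ is bounded, because $[\cP,\cA]$ has order $l$. Apply It\^o's formula to $(1-\delta A)^{-1}\varphi_k$ and let $\delta\to0$. We get
\[
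\frac{\dd}{\dd t}\E\la K\varphi_k,\varphi_k\ra=\E\la(K_1+K_2)\varphi_k,\varphi_k\ra,\qquad K_2=\sigma^2\Theta^*PKP\Theta .
\]
Integration against $te^{-\beta t}$ gives
\begin{equation}\label{opid}
\varpi_1(K_1)+\varpi_1(K_2)=\beta\varpi_1(K)-\varpi_0(K).
\end{equation}

{\it Step 3. Symbols.} Write $p=\xi/\tau$. By Lemma \ref{symbol}, $K$ has symbol $q(x,\xi)a^{-l}$, which acts on $\mathcal E(x,p)$ as the scalar $q(x,p)$.

Let $q'(x,\partial_x)$ be the part of $\cP$ of order $l-1$. Then $K_1$ has symbol
\[
\big(\partial_\xi q\cdot\partial_xa-\partial_xq\cdot\partial_\xi a+[q',a]\big)a^{-l}.
\]
The factor in parentheses is homogeneous of degree $l$, so on $\mathcal E(x,p)$ the factor $a^{-l}$ just replaces $\xi$ by $p$. The compression of $[q',a]$ to an eigenspace of $a$ is zero. By (F1), the compression of the remaining terms is $\cX q(x,p)$.

Finally, $K_2$ has symbol $\sigma^2\Theta^*\Pi\,qa^{-l}\,\Pi\Theta$, and $\Pi\Theta(y,z)=(0,y_\perp)$. By (F2), its compression to $\mathcal E(x,p)$ is $\cJ q(x,p)$. Now \eqref{rule} turns \eqref{opid} into \eqref{id}.
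\end{pf}

\section{Proof of the observability estimate}

In this section $\sigma\kappa\ne0$ and Condition \ref{cond} holds. We prove a general statement which covers both interior and boundary observation.

\begin{theorem}\label{abstract}
Let $\cU$ be a Hilbert space and $B:\cU\to\cH$ a bounded operator with the following properties.

{\rm(B1)} $B^*w\ne0$ for every eigenvector $w\in\cH$ of $A$.

{\rm(B2)} There are an operator $K_0$ which detects some point and a compact operator $K'$ such that $|K_0w|\le C|B^*w|+|K'w|$ for all $w\in\cH$.

\noindent Then there are $T,C>0$ such that all solutions of \eqref{adj} satisfy
\begin{equation}\label{obsB}
|\varphi_0|^2\le C\,\E\int_0^T|B^*\varphi(t)|^2\,\dd t .
\end{equation}
\end{theorem}

Thus it suffices to observe one wave near one point of phase space. The reason is the following property of the transport identity.

\begin{theorem}\label{support}
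The support of the measure $m_1$ in Theorem {\rm\ref{transport}} contains every point $(x,p)\in\cC_1\setminus\Sigma$ with $x\in G$.
\end{theorem}

We need a standard fact.

\begin{lemma}\label{flow}
Let $Z$ be a smooth vector field and $m$ a finite nonnegative measure on a manifold $O$. Suppose that $\int Zq\,\dd m\le\beta\int q\,\dd m$ for all nonnegative $q\in C_c^\infty(O)$. Then every forward integral curve of $Z$ which starts in $\supp m$ remains in $\supp m$.
\end{lemma}

\begin{pf}
Let $\Phi_t$ be the flow, and suppose that $\Phi_t(\rho)\notin\supp m$ for some $t>0$. Take $q\ge0$ positive at $\Phi_t(\rho)$, with small support disjoint from $\supp m$. Gronwall's inequality for $s\mapsto\int q\circ\Phi_s\,\dd m$ gives $\int q\circ\Phi_t\,\dd m=0$. Hence $\rho\notin\supp m$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{support}]
Put $\cK=\supp m_1$ and $\mathcal M=\{(x,p)\in\cC_1\setminus\Sigma:x\in G\}$. We assume that $\mathcal M\not\subset\cK$ and show that $\cK$ is empty, which contradicts Theorem \ref{transport}(a).

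For admissible $q\ge0$ we have $\cJ q\ge0$. So \eqref{id} has two consequences:
\begin{gather}
\int\cX q\,\dd m_1\le\beta\int q\,\dd m_1,\label{c1}\\
q=0\mbox{ and }\dd q=0\mbox{ on }\cK\quad\Longrightarrow\quad q(x,\pm p^*)=0\ \mbox{ for all }(x,p)\in\cK.\label{c2}
\end{gather}
In \eqref{c2} we used that $\sigma\ne0$ and that $\cJ q$ is continuous.

{\it Step 1. Invariance in the interior.} Let $(x,p)\in\cK$ with $x\in G$. If one of the points $(x,\pm p^*)$ were outside $\cK$, a bump function at that point would violate \eqref{c2}. So over $G$ the set $\cK$ is invariant under $p\mapsto\pm p^*$, and therefore also under $p\mapsto-p$.

Away from $\Sigma$ the two sheets are disjoint. By \eqref{c1} and Lemma \ref{flow}, $\cK\cap\cC_j$ is forward invariant under $\cX_j$ as long as the curve stays over $G$ and off $\Sigma$. The map $p\mapsto-p$ reverses $\cX_j$, so the invariance holds backward as well.

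Let $\cX_2'$ be the vector field on $\mathcal M$ obtained from $\cX_2$ by the involution $p\mapsto p^*$. We have shown that $\cK\cap\mathcal M$ is invariant under the local flows of $\cX_1$ and $\cX_2'$ in $\mathcal M$. Since $\cX_2$ commutes with dilations in $p$, the difference $\cX_2'-\cX_2$ is a multiple of $p\cdot\partial_p$.

{\it Step 2. The two flows generate all directions.} This is an orbit argument in the sense of \cite{Su}. Let $\Phi_t$ be the flow of $\cX_1$, and let $\rho\in\mathcal M$. We claim that $\cX_1$ and the fields $(\Phi_{-t})_*\cX_2'$, with $|t|$ small, span the five-dimensional space $T_\rho\mathcal M$.

Let $\omega$ be the symplectic form, and let $\mathcal N\subset T\mathcal M$ be the kernel of the form $p\cdot\dd x$. Then $T\mathcal M=\R\cX_1\oplus\mathcal N$, the form $\omega$ is nondegenerate on $\mathcal N$, and $\Phi_t$ preserves both $\omega$ and $\mathcal N$. If the claim fails, there is a nonzero $J_0\in\mathcal N_\rho$ such that $J_t=\dd\Phi_tJ_0$ satisfies $\omega(\cX_2',J_t)=0$ for small $t$. Since $J_t\in\mathcal N$, we have $\omega(p\cdot\partial_p,J_t)=0$. Hence $\omega(\cX_2,J_t)=0$, that is, $\dd\lambda_2(J_t)=0$. But on $\cC_1$,
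\[
\lambda_2^2=1+\kappa-\kappa\,(n\cdot p)^2/|p|^2 ,
\]
and $J_t$ describes a variation through unit speed geodesics with a nonzero normal Jacobi field. As $\kappa\ne0$, this contradicts Condition \ref{cond}(i). The claim follows.

Choose five of these fields which form a basis at $\rho$, and compose their flows. By the inverse function theorem, if $\rho\in\cK$, then a neighborhood of $\rho$ in $\mathcal M$ lies in $\cK$. So $\cK\cap\mathcal M$ is open and closed in $\mathcal M$. The set $\mathcal M$ is connected, being a bundle over $G$ whose fibers are spheres with two points removed. By our assumption, $\cK\cap\mathcal M=\emptyset$.

{\it Step 3. The optic axis.} By Steps 1 and 2, the part of $\cK$ over $G$ lies in $\Sigma$, where $\cX=\cX_1$. By \eqref{c1} and Lemma \ref{flow}, it is forward invariant under $\cX_1$. If it were nonempty, there would be a geodesic arc with $e\parallel n$. On this arc $(n\cdot e)^2$ takes its maximal value $1$, so all its first variations vanish. This contradicts Condition \ref{cond}(i).

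Hence $\cK$ lies over $\Gamma$, and $\varpi_1(\varrho)=0$. Splitting the time integral at $t=\delta$ gives $\varpi_0(\varrho)\le C\delta+\varpi_1(\varrho)/\delta$. So $m_0$ also lives over $\Gamma$.

{\it Step 4. The remaining energy is glancing for both families.} Take $q=\varrho q_1$ in \eqref{id}, with $q_1$ an arbitrary smooth function. All terms vanish except $\int q_1\cX\varrho\,\dd m_1$, which must therefore vanish too. It follows that
\begin{equation}\label{glance}
\nu\cdot\partial_p\lambda_j=0\quad\mbox{on }\cK\cap\cC_j .
\end{equation}
For $x\in\Gamma$ put
\[
\ell_j(x,p)=\min_{\zeta\in\R}\lambda_j(x,p+\zeta\nu)^2 .
\]
This is a quadratic form in the tangential part of $p$. We extend its coefficients smoothly to $\overline G$. By convexity, $\ell_j=\lambda_j^2$ holds at a point over $\Gamma$ exactly when $\nu\cdot\partial_p\lambda_j=0$.

By \eqref{glance}, the admissible function $q=(\ell_1-1)^2(\ell_2-1)^2$ vanishes to second order on $\cK$. Let $(x,p)\in\cK\cap\cC_j$, and let $j'$ be the other index. Then \eqref{c2} gives $q(x,p^*)=0$. By homogeneity this means that
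\[
\lambda_{j'}(x,p)^2=\ell_{j'}(x,p)\qquad\mbox{or}\qquad\lambda_{j'}(x,p)^2=\ell_j(x,p)=1 .
\]
In the first case $\nu\cdot\partial_p\lambda_{j'}=0$. In the second case $(x,p)\in\Sigma$, and the same conclusion follows from \eqref{tangent}. Thus both normal derivatives vanish on $\cK$. Since $\kappa\ne0$, this says that
\begin{equation}\label{double}
p\cdot\nu=0,\qquad(n\cdot p)(n\cdot\nu)=0\qquad\mbox{on }\cK .
\end{equation}

{\it Step 5. Propagation along the wall.} By \eqref{double} we may regard $m_1$ as a measure on $T^*\Gamma$. Every nonnegative $q\in C_c^\infty(T^*\Gamma)$ extends to a nonnegative admissible function. As in Step 1, $\cK$ is therefore invariant under $p\mapsto p^*$.

Use normal coordinates with $x_3=\varrho$. At $x_3=p_3=0$ we have $\partial_{p_3}\lambda_1=0$ and $\partial_{p_3}q=0$. Hence $\cX_1q=\cX_\Gamma q$ there, where $\cX_\Gamma$ is the field associated in the same way with the restriction of $\lambda_1$ to $T^*\Gamma$. Its integral curves project to geodesics of $\Gamma$, with tangent parallel to $p$.

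Apply \eqref{c1} and Lemma \ref{flow} in $T^*\Gamma$ with the zero section and $\cC_2$ removed. Every point of $\cK\cap\cC_1\setminus\Sigma$ is then the start of an arc of $\cX_\Gamma$ contained in $\cK$. By \eqref{double} and Condition \ref{cond}(ii), no such arc exists. Hence $\cK\cap\cC_1\subset\Sigma$, and the invariance under $p\mapsto p^*$ gives $\cK\subset\Sigma$. Now $\cX=\cX_1$ on all of $\cK$, and the same argument applies without removing $\cC_2$. We conclude that $\cK=\emptyset$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{abstract}]
Define the nonnegative operator $\Lambda_T$ on $\cH$ by
\[
\la\Lambda_T\varphi_0,\varphi_0\ra=\E\int_0^T|B^*\varphi(t)|^2\,\dd t .
\]
We first show that, for some $T$ and $C$,
\begin{equation}\label{relaxed}
|\varphi_0|^2\le C\big(\la\Lambda_T\varphi_0,\varphi_0\ra+|A^{-1}\varphi_0|^2\big),\qquad\varphi_0\in\cH .
\end{equation}
Otherwise there are solutions $\varphi_k$ with $|\varphi_k(0)|=1$, $A^{-1}\varphi_k(0)\to0$ and $\E\int_0^k|B^*\varphi_k|^2\,\dd t\to0$. Then $\varphi_k(0)\rightharpoonup0$, and Theorem \ref{transport} applies. By (B2), Lemma \ref{average} and the choice of $\beta$, we have $\varpi_1(K_0^*K_0)=0$. So the point detected by $K_0$ is outside $\supp m_1$. This contradicts Theorem \ref{support}.

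By \eqref{relaxed}, the spaces $\ker\Lambda_T$ have finite dimension for large $T$. They decrease with $T$, so they equal a fixed space $\mathcal Z$ for all large $T$. Since $\E\varphi(t)=S(t)\varphi_0$, the Markov property and Jensen's inequality give
\[
\la\Lambda_{T+t}\varphi_0,\varphi_0\ra\ge\E\la\Lambda_T\varphi(t),\varphi(t)\ra\ge\la\Lambda_TS(t)\varphi_0,S(t)\varphi_0\ra .
\]
Thus $\mathcal Z$ is invariant under $S(t)$ for $t\ge0$. If $\mathcal Z\ne\{0\}$, it contains an eigenvector $w$ of $A$. By continuity at $t=0$ we get $B^*w=0$, contrary to (B1). So $\Lambda_T$ is injective for large $T$.

If \eqref{obsB} failed for such a $T$, there would be unit vectors $w_k$ with $\Lambda_Tw_k\to0$. By injectivity $w_k\rightharpoonup0$, so $A^{-1}w_k\to0$. This contradicts \eqref{relaxed}.
\end{pf}

\begin{pf}[Proof of Theorem \ref{obs}]
Let $B^*(y,z)=y|_{G_0}$. If $Aw=i\tau w$ with $w=(y,z)\in\cH\setminus\{0\}$, then $\tau\ne0$. So $y=0$ in $G_0$ would give $z=0$ in $G_0$, and then $w=0$ by unique continuation. This proves (B1). Property (B2) holds with $K_0(y,z)=\chi y$, where $0\ne\chi\in C_c^\infty(G_0)$. Now apply Theorem \ref{abstract}.
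\end{pf}

\section{Controllability}

To use Theorem \ref{abstract} we need a bounded control operator. We obtain one from a family of states which can be absorbed through $\Gamma_0$ in unit time.

\begin{lemma}\label{absorb}
Let $\kappa\ne0$. There are a Hilbert space $\cU$ and bounded linear maps
\[
\cU\ni\psi\mapsto Y_\psi\in C([0,1];\LL),\qquad\cU\ni\psi\mapsto u_\psi\in L^2(0,1;L^2_{\tan}(\Gamma_0))
\]
with the following properties. The field $Y_\psi$ satisfies \eqref{weak} with $v=0$ and $u=u_\psi$, and $Y_\psi(1)=0$. The operator $B\psi=Y_\psi(0)$ takes values in $\cH$ and satisfies {\rm(B1)} and {\rm(B2)}.
\end{lemma}

\begin{pf}
{\it Step 1. A general construction.} Let $V$ be a smooth $\C^6$-valued field on $[0,1]\times\overline G$, with electric part $V^{\bf E}$. Assume that $V$ vanishes for $t$ near $1$, that it vanishes on $\Gamma\setminus\Gamma_0$, and that $V(0)$ vanishes on $\Gamma$. Put
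\begin{equation}\label{recipe}
F=(\partial_t-\cA)\partial_tV,\qquad Y(t)=\partial_tV(t)+\int_t^1S(t-s)F(s)\,\dd s,\qquad u=\partial_tV^{\bf E}\times\nu .
\end{equation}
By Green's formula, $Y$ satisfies \eqref{weak} with $v=0$, and $Y(1)=0$. Since $\int_0^1u\,\dd t=0$, we get $\la Y(0),w\ra=\la\int_0^1Y\dd t,Aw\ra$ on a core of $A$, and hence on $D(A)$. So $Y(0)\in(\ker A)^\perp=\cH$.

We take $\cU=\cU_0\oplus\cU_+\oplus\cU_-$. On a dense subspace of each summand we specify $V$, and we extend \eqref{recipe} by continuity.

{\it Step 2. Property {\rm(B1)}.} Let $\cU_0$ be the closure of $C_c^\infty((0,1)\times(G\cup\Gamma_0);\C^6)$ in $H^2((0,1)\times G)$, and let $V=\psi$. The maps \eqref{recipe} are clearly bounded. Let $w=(y,z)\in\cH$ satisfy $Aw=i\tau w$, with $\tau\ne0$. Then $w$ is smooth, and \eqref{weak} gives
\[
\la B\psi,w\ra=-\int_0^1\!\!\int_{\Gamma_0}e^{-i\tau t}u_\psi\cdot\overline z\,\dd\Gamma\,\dd t=-i\tau\int_0^1\!\!\int_{\Gamma_0}e^{-i\tau t}(V^{\bf E}\times\nu)\cdot\overline z\,\dd\Gamma\,\dd t .
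\]
If $B^*w=0$, then $z\times\nu=0$ on $\Gamma_0$. Since also $y\times\nu=0$, the extension of $w$ by zero solves $\cA w=i\tau w$ in the union of $G$ and a small ball centered on $\Gamma_0$. By unique continuation $w=0$.

{\it Step 3. Property {\rm(B2)}.} Extend $c$ and $n$ to a neighborhood of $\overline G$. Choose a short geodesic $\gamma:[0,\delta]\to\R^3$, with $\delta<1$, which is nowhere parallel to $n$. We require that it starts in $G$, crosses $\Gamma_0$ transversally at time $\delta/2$, and meets $\Gamma$ nowhere else. It is the projection of an integral curve of $\cX_1$ starting at a point $(x_0,p_0)\in\cC_1\setminus\Sigma$.

Near this curve $\lambda_1$ is a simple eigenvalue of $a$. The construction of geometrical optics \cite{Lax} gives, for $\psi\in\cU_+=L^2(G)$,
\[
V(t,x)=\int e^{i\phi(t,x,\xi)}(b_{-1}+b_{-2})(t,x,\xi)\,\widehat{\chi\psi}(\xi)\,\dd\xi,\qquad0\le t\le\delta,
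\]
with the following properties.
\begin{itemize}
\item The phase solves $\partial_t\phi=\lambda_1(x,\nabla\phi)$ with $\phi(0,x,\xi)=x\cdot\xi$, and $\chi\in C_c^\infty(G)$ equals $1$ near $x_0$.
\item The amplitude $b_{-j}$ is homogeneous of degree $-j$ for large $\xi$. It is supported where $x$ is close to $\gamma(t)$ and $\xi$ is in a narrow cone around $p_0$.
\item For $\xi$ a large positive multiple of $p_0$, the vector $b_{-1}(0,x_0,\xi)$ spans $\mathcal E(x_0,p_0)$.
\item $(\partial_t-\cA)V$ has the same form as $V$, with an amplitude of order $-2$.
\end{itemize}
For $t$ near $\delta$ the field $V$ vanishes on $\overline G$, and we extend it by zero to $[0,1]$. The support conditions of Step 1 hold.

We use the $L^2$ continuity of Fourier integral operators of order zero associated with canonical graphs \cite[Theorem 25.3.1]{Ho}. It shows that $\psi\mapsto\partial_tV(t)$ is uniformly bounded into $\LL$. Likewise $\psi\mapsto F(t)$, which has order $-1$, is uniformly bounded into $H^1(G)$, and is therefore compact into $\LL$. The kernel of the differential of $(t,x)\mapsto\partial_\xi\phi$ is the direction of the ray, which is transversal to $\R\times\Gamma$. So the restriction of $\phi$ to $\R\times\Gamma$ has a nondegenerate mixed Hessian, and the same theorem bounds $u_\psi$ in $L^2$.

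On $\cU_+$ we thus have $B=K_++\mbox{compact}$, where $K_+\psi=\partial_tV(0)$. This is a pseudodifferential operator of order zero whose principal symbol at $(x_0,p_0)$ spans $\mathcal E(x_0,p_0)$. The complex conjugate construction on $\cU_-=L^2(G)$ gives an operator $K_-$ whose principal symbol at $(x_0,-p_0)$ spans the same line. Then $K_0=(K_+^*,K_-^*)$ detects $(x_0,p_0)$, and (B2) holds.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
Take $B$ from Lemma \ref{absorb}. By Theorem \ref{abstract}, $\Lambda_{T_1}$ is invertible for some $T_1$. Let $T\ge T_0=T_1+1$. For $\eta\in\cH$, let $\varphi^\eta$ solve \eqref{adj} with initial value $\eta$, and put $\psi=1_{[0,T_1]}B^*\varphi^\eta$.

By \cite[Theorem 4.10]{LZ}, the backward equation
\[
\dd X=(AX+Lv+B\psi)\,\dd t+v\,\dd W(t),\qquad X(T)=U_T,
\]
has a unique mild solution $(X,v)\in C_{\mathbb F}([0,T];L^2(\Omega;\cH))\times L^2_{\mathbb F}(0,T;\cH)$, which depends linearly and continuously on $(U_T,\psi)$. The value $X(0)$ is deterministic. Since $D=-L^*$, the terms containing $v$ cancel in It\^o's formula for $\la X,\varphi^\zeta\ra$. We obtain
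\[
\la X(0),\zeta\ra=\E\la U_T,\varphi^\zeta(T)\ra-\la\Lambda_{T_1}\eta,\zeta\ra,\qquad\zeta\in\cH .
\]
Hence there is a unique $\eta$ with $X(0)=U_0$, and it depends linearly and continuously on $(U_0,U_T)$.

It remains to replace the source $B\psi$ by a boundary control. Extend $Y_\psi$ and $u_\psi$ by zero for $t>1$, and set
\[
U(t)=X(t)-\int_0^tY_{\psi(s)}(t-s)\,\dd s,\qquad u(t)=-\int_0^tu_{\psi(s)}(t-s)\,\dd s .
\]
Both processes are adapted, and $U$ is mean square continuous in $\LL$. By the Cauchy--Schwarz inequality,
\[
\E\int_0^T|u|^2_{L^2(\Gamma_0)}\,\dd t\le C\,\E\int_0^T|\psi|_{\cU}^2\,\dd t .
\]
Since $Y_{\psi(s)}(0)=B\psi(s)$, Fubini's theorem shows that $U$ satisfies \eqref{weak} with the controls $v$ and $u$. Finally, $\psi(s)=0$ for $s>T-1$, so $U(T)=X(T)=U_T$.
\end{pf}

We now show that neither of the hypotheses $\sigma\ne0$ and $\kappa\ne0$ can be removed.

\begin{theorem}\label{neg}
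Let $c=1$. Suppose that $G$ contains a cylinder $O\times(0,l)$, where $O\subset\R^2$ is a disc, and that its ends $O\times\{0,l\}$ lie in $\Gamma\setminus\Gamma_0$. Suppose also that $n\times e_3\ne0$ on the closed cylinder. If $\sigma=0$ or $\kappa=0$, then \eqref{sys} is not exactly controllable at any time $T>0$.
\end{theorem}

By Theorem \ref{generic}, there are fields $n$ close to the constant field $e_1$ which satisfy Condition \ref{cond}. For such $G$, $\Gamma_0$ and $n$, the system is exactly controllable in large time if and only if $\sigma\kappa\ne0$.

\begin{pf}
Suppose that the system is exactly controllable at time $T$. The triples $(U,v,u)$ which satisfy \eqref{weak} with $U(0)\in\cH$ and $U(T)=0$ form a Banach space, and $(U,v,u)\mapsto U(0)$ maps it onto $\cH$. By the open mapping theorem, each $U_0$ comes from a triple of norm at most $C|U_0|$.

Fix a real function $0\ne b\in C_c^\infty(O)$, regarded as a function on $G$ which vanishes outside the cylinder. Let $\phi$ be a mild solution in $\LL$ of $\dd\phi=(A\phi+F)\,\dd t+Z\,\dd W$, with $\phi$, $F$ and $Z$ supported in $\supp b$. Choose $\chi\in C_c^\infty(O)$ equal to $1$ near $\supp b$. The equation for $\chi U$ has no boundary term, and It\^o's formula for $\la\chi U,\phi\ra$ gives
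\[
-\la U_0,\phi(0)\ra=\E\int_0^T\big(\la U,F\ra+\la v,Z+\sigma\Theta\phi\ra\big)\dd t .
\]
Consequently
\begin{equation}\label{necessary}
|P\phi(0)|^2\le C\,\E\int_0^T\big(|F|^2+|Z+\sigma\Theta\phi|^2\big)\dd t .
\end{equation}
We contradict this inequality by letting $k\to\infty$ in $\pi\mathbb N/l$.

\smallskip
{\bf Case 1)} $\kappa=0$. Here $\varepsilon=I$. Let $A_1$ be the operator $\cA$ acting on pairs of horizontal fields which depend only on $x_3\in(0,l)$, with $y=0$ at both ends. It is skew-adjoint and has compact resolvent. Solve
\[
\dd\psi=A_1\psi\,\dd t-\sigma\Theta\psi\,\dd W,\qquad\psi(0)=(\sin(kx_3)e_1,0),
\]
and put $\Psi(t)=\int_0^t\psi\,\dd s$. Then
\[
\Psi(t)=(1-A_1)^{-1}\Big(\int_0^t\psi\,\dd s-\psi(t)+\psi(0)-\sigma\int_0^t\Theta\psi\,\dd W\Big).
\]
Since $\psi(0)\rightharpoonup0$, the proof of Lemma \ref{average}(i) shows that $\E\int_0^T|\Psi|^2\,\dd t\to0$.

Take $\phi=b\psi+[\cA,b]\Psi$. Both fields in $[\cA,b]\Psi$ are vertical, so their curls involve only horizontal derivatives. Thus $[\cA,b]\Psi\in D(A)$, with graph norm $O(|\Psi|)$. A direct computation gives
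\[
F=-A[\cA,b]\Psi,\qquad Z+\sigma\Theta\phi=\sigma\Theta[\cA,b]\Psi .
\]
So the right side of \eqref{necessary} tends to zero. The left side does not, because
\[
\phi(0)=k^{-1}A\big(0,b\cos(kx_3)e_2\big)+O(1/k).
\]

\smallskip
{\bf Case 2)} $\sigma=0$ and $\kappa\ne0$. Put $y_0=n\times e_3/|n\times e_3|$ and $r_\pm=(y_0,\mp e_3\times y_0)$. Then $r_\pm$ spans $\mathcal E(x,\pm e_3)$. For a real field $r=(y,z)$ we have
\[
Mr\cdot\cA(br)=2\nabla b\cdot(z\times y)+b\dv(z\times y).
\]
For $r=r_\pm$ this vanishes, because $z\times y=\pm e_3$. Hence there are smooth fields $s_\pm$, supported in $\supp b$, with $i(a(x,\pm e_3)-1)s_\pm=-\cA(br_\pm)$. For $\theta\in C_c^\infty(0,l)$ set
\[
w=\sum_\pm\pm e^{\pm ikx_3}\big(br_\pm+k^{-1}\theta(x_3)s_\pm\big).
\]
Its electric part vanishes at both ends, so $w\in D(A)$. Moreover,
\[
|(A-ik)w|\le C|1-\theta|_{L^2(0,l)}+C_\theta/k .
\]
Since $(1-P)A=0$, we have $(1-P)w\to0$. So $|Pw|$ has a positive lower limit which does not depend on $\theta$. Apply \eqref{necessary} to $\phi=e^{ikt}w$, let $k\to\infty$, and then let $\theta\to1$ in $L^2$. This gives a contradiction.
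\end{pf}

\section{Genericity of the condition on the optic axis}

\begin{pf}[Proof of Theorem \ref{generic}]
Let $\mathcal O$ be the open set of polynomials in the statement. For $R\in\mathcal O$ write $N=n_0+R$ and $n=N/|N|$. We use the elementary form of Thom's transversality argument. Let $\mathcal Y$ be a manifold of dimension less than $l$, and let $\Psi$ be a smooth map from an open subset of $\mathcal O\times\mathcal Y$ to $\R^l$ such that $\partial_R\Psi$ is onto. Then $\Psi(R,\cdot)$ has no zero for almost every $R$, because $\Psi^{-1}(0)$ is a manifold of dimension less than $\dim\mathcal O$.

The maps $\Psi$ below depend only on the $9$-jet of $N$ at one point. To check that $\partial_R\Psi$ is onto, we may therefore use any smooth variation of $N$ and then replace it by its Taylor polynomial.

{\it Step 1.} Let $\mathcal Y$ be the manifold of initial data of unit speed geodesics $\gamma$, in $G$ or in $\Gamma$. Its dimension is $5$ or $3$. Let $w(t)$ be one of the fields $e$ and $e_i\times e$, $i=1,2,3$, along $\gamma$. For geodesics in $\Gamma$ we also allow $w=\nu$. On the open set where $w(0)\ne0$, let $\Psi\in\R^6$ consist of the derivatives of orders $0,\dots,5$ of $N(\gamma(t))\cdot w(t)$ at $t=0$.

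The variations $\phi(x)w(0)$ of $N$, with $\phi$ scalar, show that $\partial_R\Psi$ is onto, since $\phi\circ\gamma$ has an arbitrary jet at $0$. So for almost every $R$, neither $n\cdot e$ nor $n\times e$ vanishes identically on a geodesic arc, and $n\cdot\nu$ does not vanish identically on a geodesic arc in $\Gamma$. If a product of two continuous functions vanishes on an interval, then one factor vanishes on a subinterval. This proves Condition \ref{cond}(ii) for almost every $R$.

{\it Step 2.} Now let $\mathcal Y$ consist of the initial data of a geodesic $\gamma$ in $G$, together with the normalized initial data of a normal Jacobi field $J$ along it. Its dimension is $5+3=8$. Put
\[
F(t)=\partial_s\big(n(\gamma_s(t))\cdot e_s(t)\big)\big|_{s=0},\qquad\Psi=\big(F(0),F'(0),\dots,F^{(8)}(0)\big)\in\R^9 .
\]
We work on the open set where $J(0)\ne0$ and $n\times e\ne0$ at $t=0$.

Choose a smooth function $\chi$ near $\gamma(0)$ with $\chi=0$ and $\dd\chi(J)=1$ along $\gamma$. The variation $\phi\chi\,e(0)$ of $N$ vanishes on $\gamma$. The corresponding variation of $F(t)$ is
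\[
\phi(\gamma(t))\,\frac{\big(e(0)-(n\cdot e(0))n\big)\cdot e(t)}{|N|},
\]
where $n$ and $N$ are evaluated at $\gamma(t)$. At $t=0$ the fraction equals $|n\times e|^2/|N|$, which is not zero. Since $\phi$ is arbitrary, $\partial_R\Psi$ is onto. So for almost every $R$ the map $\Psi(R,\cdot)$ has no zero.

Take $R$ outside the null sets of both steps. If Condition \ref{cond}(i) failed, we would have $(n\cdot e)F=0$ on some arc. By Step 1, we can pass to a subarc on which $n\cdot e$, $n\times e$ and $J$ have no zeros. There $F=0$, which produces a zero of $\Psi$. So Condition \ref{cond}(i) holds. This proves the second statement of the theorem, and the density follows by taking $R$ small.

{\it Step 3.} Let $\mathcal F_k$ be the set of $n$ for which (i) fails on a closed arc of length $1/k$ at distance at least $1/k$ from $\Gamma$, or (ii) fails on a closed arc of length $1/k$. These arcs, with normalized Jacobi fields, form compact families. Hence $\mathcal F_k$ is closed in $C^\infty(\overline G;S^2)$. Condition \ref{cond} holds exactly on the complement of $\bigcup_k\mathcal F_k$, which is a $G_\delta$ set.
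\end{pf}

\end{document}
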